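\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dP}{\mathsf{d}_\Phi}
\newcommand{\Wone}{\mathcal{W}_1}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\step}[1]{\medskip\noindent\textit{Step #1:}}

\title{Distribution-Constrained Optimal Stopping for General Laws:\\ Sharp Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayraktar and Miller reduced optimal stopping of Brownian motion, with a Lipschitz payoff and a prescribed finitely atomic law for the stopping time, to finitely many state-constrained control problems. We extend this reduction, as an approximation with a sharp error bound, to every law on $(0,\infty)$ with a finite moment of order $1/2$. Replacing the law of $T$ by the law of $S$ changes the value by at most a constant times the $L\sqrt{\log L}$ norm of $|T-S|^{1/2}$, and this is the order of the worst case. In particular, the value is $1/2$-H\"older in the Wasserstein distance $\Wone$. Under a moment of order greater than $1/2$, a recursion of length $r$ gives the value to within $O(r^{-1/2})$, and to within $O(r^{-1})$ for convex Lipschitz payoffs. No choice of atoms improves either rate uniformly over its class of payoffs. The main tool is a construction that moves a stopping time earlier while nearly preserving the law of the stopped position.
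\end{abstract}

\section{Introduction}

This paper concerns the maximization of $\E[f(x_0+W_\tau)]$ over stopping times $\tau$ of a Brownian motion $W$ that have a prescribed law $\mu$. The payoff $f$ is Lipschitz throughout, and $v(\mu)$ denotes the value. The main theorem of Bayraktar and Miller \cite{BM} states that, when $\mu$ has $r$ atoms, $v(\mu)$ is the output of a backward recursion of $r$ finite-dimensional control problems. We ask what this recursion says about a general law.

Two approaches to general laws are available. K\"allblad \cite{K} proved a dynamic programming principle in which the state is the conditional law of the stopping time, and is therefore infinite-dimensional. Beiglb\"ock, Eder, Elgert and Schmock \cite{BEES} proved existence of randomized optimizers and a monotonicity principle, which identifies the optimizer as a hitting time for special payoffs. Some of these hitting times are studied further in \cite{DH,DZ}. Less is known about the dependence on $\mu$. A footnote in \cite{BM} asserts Wasserstein continuity, with a pointer to a lemma of Cox and K\"allblad \cite{CK} on constraints for the terminal position. The closest results we know are in \cite{K}. Propositions 2.1 and 2.4 of its 2017 preprint version give, under assumptions on the payoff, upper semicontinuity and continuity along approximations that move mass to later times. We are not aware of a two-sided quantitative estimate for general laws, or of an optimal rate for atomic approximation.

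The difficulty is that time has a direction. A stopping time can be delayed at little cost, by waiting. It cannot be moved earlier in the same way, because the decision to stop has not yet been made. We show that the two operations nevertheless have comparable effects on the value. For laws $\mu,\nu$ on $(0,\infty)$ with finite moments of order $1/2$, any $T\sim\mu$ and $S\sim\nu$ on a common probability space, and an $L$-Lipschitz payoff,
\begin{equation}\label{Eqn:Intro}
|v(\mu)-v(\nu)|\le CL\,\big\||T-S|^{1/2}\big\|_{L\sqrt{\log L}}.
\end{equation}
The constant depends only on the dimension. The estimate is attained, up to a constant, for every law of $|T-S|$ supported on finitely many positive values. It implies that the recursion of \cite{BM} converges to $v(\mu)$ along all atomic approximations that converge weakly and preserve the half moment in the limit. Under a moment of order greater than $1/2$ we also find the best worst-case rate in the number of atoms. It is $r^{-1/2}$ for Lipschitz payoffs and $r^{-1}$ for convex Lipschitz payoffs.

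The proof of \eqref{Eqn:Intro} uses several known ideas. We replace a stopping rule by a memoryless one, a device that goes back to Derman and Strauch \cite{DS}; see \cite{S} for stopping in continuous time. We use the identity between entropy and the energy of a drift, as in \cite{F,Y}, and the enlargement formula of Jeulin and Yor \cite{JY}. Orlicz norms with logarithmic factors are familiar from inequalities for Brownian motion at arbitrary random times \cite{BJY}. The new step is to smooth the rule with heavy-tailed kernels in time and space before making it memoryless. This gives a bound on the controls of \cite{BM} that does not depend on the number of atoms or on their masses.

Section~\ref{Section:Main} contains the constructions and the results. The main result is Theorem~\ref{Thm:Main}, its essential ingredient is Lemma~\ref{Lem:Advance}, and Theorem~\ref{Thm:Sharp} shows that it is sharp. Section~\ref{Section:Application} treats superhedging with a volatility outlook. The longer proofs are in Appendices \ref{App:Pure}--\ref{App:Sharp}.

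\section{Main Results}\label{Section:Main}

\subsection{Problem formulation}

Let $W$ be a standard $d$-dimensional Brownian motion with augmented natural filtration $\mathbb{F}=(\mathcal F_t)$. Fix $x_0\in\R^d$ and an $L$-Lipschitz function $f:\R^d\to\R$. Let $\mathcal M$ be the set of laws on $[0,\infty)$ with $\int\sqrt t\,\mu(dt)<\infty$, and let $\mathcal M_+$ consist of those with no atom at zero. For $\mu\in\mathcal M_+$, set
\[
v(\mu):=\sup\big\{\E[f(x_0+W_\tau)] : \tau\text{ is an $\mathbb F$-stopping time},\ \tau\sim\mu\big\}.
\]
The moment condition makes $W_\tau$ integrable, by the Burkholder--Davis--Gundy (BDG) inequality. Constants $C$ depend only on $d$ and on their subscripts, and may change from line to line.

We recall the result to be extended. Let $d=1$ and $\nu=\sum_{k=1}^rp_k\delta_{t_k}$, where $0=t_0<t_1<\dots<t_r$. Let $\Delta_k$ be the set of probability vectors in $\R^r$ whose first $k-1$ entries vanish. For $y\in\Delta_k$ with $y_k<1$, put $P_k(y):=(0,\dots,0,y_{k+1},\dots,y_r)/(1-y_k)$. Define $v_r(x,y):=\E[f(x+W_{t_r}-W_{t_{r-1}})]$ and, for $k<r$ and $(x,y)\in\R\times\Delta_k$,
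\begin{equation}\label{Eqn:Recursion}
v_k(x,y):=\sup_\alpha\ \E\Big[Y^{(k)}_{t_k}f(X_{t_k})+\big(1-Y^{(k)}_{t_k}\big)\,v_{k+1}\big(X_{t_k},P_k(Y_{t_k})\big)\Big].
\end{equation}
Here $X_u=x+W_u-W_{t_{k-1}}$ and $Y_u=y+\int_{t_{k-1}}^u\alpha\,dW$. The control $\alpha$ is progressively measurable, square-integrable and independent of $\mathcal F_{t_{k-1}}$, and it must keep $Y$ in $\Delta_k$. The second term is zero when $Y^{(k)}_{t_k}=1$. We write $\mathcal I(\nu):=v_1(x_0,p)$ for the output of the recursion.

\begin{thm}[Bayraktar--Miller {\cite[Theorem 1]{BM}}]\label{Thm:BM}
For $d=1$, $v_k(x,y)$ is the value of the stopping problem started from $x$ at time $t_{k-1}$ under the constraint $\tau\sim\sum_\ell y_\ell\delta_{t_\ell}$. In particular, $v(\nu)=\mathcal I(\nu)$.
\end{thm}

To compare laws we use the Young function and Luxemburg norm
\[
\Phi(x):=x\sqrt{\log(e+x)},\qquad \|D\|_\Phi:=\inf\{a>0:\E[\Phi(|D|/a)]\le1\}.
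\]
This is the $L\sqrt{\log L}$ norm in \eqref{Eqn:Intro}. Set
\[
\dP(\mu,\nu):=\inf\big\{\||T-S|^{1/2}\|_\Phi: T\sim\mu,\ S\sim\nu\big\}\in[0,\infty].
\]
The function $\Phi$ is convex and satisfies $x\le\Phi(x)$ and $\Phi(2x)\le C\Phi(x)$. Since $e+1/\epsilon\le(e/\epsilon)^2$ for $\epsilon\in(0,1]$, we also have
\begin{equation}\label{Eqn:Indicator}
\|1_A\|_\Phi\le\epsilon\sqrt{2\log(e/\epsilon)}\qquad\text{if }\P[A]=\epsilon.
\end{equation}
We write $\Wone$ for the Wasserstein distance of order one, allowing the value $+\infty$.

\subsection{Construction of stopping times with a modified law}

A \emph{randomized stopping time} is a pair $(W,\tau)$ on some filtered probability space, where $W$ is a Brownian motion for the filtration $(\mathcal G_t)$ and $\tau$ is a finite $(\mathcal G_t)$-stopping time. Independent random variables may always be adjoined to $\mathcal G_0$. For $\mu\in\mathcal M$, let $\mathcal K(\mu)$ be the set of laws of $W_\tau$ over randomized stopping times with $\tau\sim\mu$, and put
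\[
V(\mu):=\sup_{\lambda\in\mathcal K(\mu)}\int f(x_0+x)\,\lambda(dx).
\]

Our constructions use randomization, and the following auxiliary lemma removes it afterwards. Its proof draws randomness from the past of the path. This idea appears in \cite{BM,BNS}; see also \cite{DG}.

\begin{lem}\label{Lem:Pure}
If $(W,\tau)$ is a randomized stopping time with $\tau>0$ almost surely, then $(\sigma,W_\sigma)\sim(\tau,W_\tau)$ for some stopping time $\sigma$ of the augmented natural filtration of $W$. Hence $v=V$ on $\mathcal M_+$.
\end{lem}

\begin{proof}
See Appendix~\ref{App:Pure}.
\end{proof}

Delaying is straightforward. The next construction is the one in the proof of Proposition 2.4 in the preprint version of \cite{K}.

\begin{lem}[Delay]\label{Lem:Delay}
Let $(W,\tau)$ be a randomized stopping time, and let $T\le S$ be random variables with $T\sim\tau$ and $\E\sqrt S<\infty$. There is a randomized stopping time $(W,\sigma)$ with $\sigma\sim S$ and
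\[
\E|W_\sigma-W_\tau|\le\sqrt d\ \E\sqrt{S-T}.
\]
If $f$ is convex, then also $\E[f(x_0+W_\sigma)]\ge\E[f(x_0+W_\tau)]$.
\end{lem}

\begin{proof}
Adjoin an independent uniform variable $U$ to $\mathcal G_0$, and choose a Borel function $\sigma$ of $(\tau,U)$ with $(\tau,\sigma)\sim(T,S)$. Then $\sigma\ge\tau$ is $\mathcal G_\tau$-measurable, so it is a stopping time. Given $\mathcal G_\tau$, the increment $W_\sigma-W_\tau$ is centered Gaussian with covariance $(\sigma-\tau)I$. Both claims follow from Jensen's inequality.
\end{proof}

Let $\mu^M$ be the image of $\mu\in\mathcal M$ under $t\mapsto t\wedge M$. Using Lemma~\ref{Lem:Delay} in one direction, and the stopping time $\tau\wedge M$ with the BDG inequality in the other, we obtain
\begin{equation}\label{Eqn:Truncation}
|V(\mu)-V(\mu^M)|\le CL\int\sqrt{(t-M)^+}\,\mu(dt).
\end{equation}

No pathwise estimate like Lemma~\ref{Lem:Delay} holds for moving a time earlier. For example, let $d=1$, let $\tau$ be the first integer $n\geq 1$ with $W_n-W_{n-1}>a$, and consider $\tau-1$. This is not a stopping time. Moreover $W_\tau-W_{\tau-1}>a$, where $a$ is arbitrary although the displacement in time is one. The next lemma therefore changes both the stopping rule and the Brownian motion.

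\begin{lem}[Change of law]\label{Lem:Advance}
Let $(W,\tau)$ be a randomized stopping time with law in $\mathcal M$. Let $(T_0,S_0)$ be a pair of random variables with $T_0\sim\tau$ and $S_0\sim\nu\in\mathcal M$. There is $\lambda\in\mathcal K(\nu)$ such that
\[
\Wone\big(\Law(W_\tau),\lambda\big)\le C\Big(1+\E\big[\Phi\big(|T_0-S_0|^{1/2}\big)\big]\Big).
\]
\end{lem}

\begin{proof}
See Appendix~\ref{App:Advance}.
\end{proof}

\subsection{Stability in the constraint}

Brownian scaling removes the additive constant in Lemma~\ref{Lem:Advance}.

\begin{thm}\label{Thm:Stability}
Let $\mu,\nu\in\mathcal M$. For every $\lambda\in\mathcal K(\mu)$ there is $\lambda'\in\mathcal K(\nu)$ with $\Wone(\lambda,\lambda')\le C\,\dP(\mu,\nu)$. Consequently, for $\mu,\nu\in\mathcal M_+$,
\[
|v(\mu)-v(\nu)|\le CL\,\dP(\mu,\nu).
\]
\end{thm}

\begin{proof}
If $\dP(\mu,\nu)=0$ then $\mu=\nu$, so we may assume that $a:=2\dP(\mu,\nu)\in(0,\infty)$. Choose $T\sim\mu$ and $S\sim\nu$ with $\E[\Phi(|T-S|^{1/2}/a)]\le1$. Write $\lambda=\Law(W_\tau)$ with $\tau\sim\mu$. Apply Lemma~\ref{Lem:Advance} to the Brownian motion $a^{-1}W_{a^2\cdot}$, its stopping time $\tau/a^2$, and the pair $(T/a^2,S/a^2)$. Scaling back gives $\lambda'\in\mathcal K(\nu)$ with $\Wone(\lambda,\lambda')\le2Ca$. Thus $V(\mu)\le V(\nu)+2CLa$. Exchange $\mu$ and $\nu$, and use Lemma~\ref{Lem:Pure}.
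\end{proof}

\begin{cor}\label{Cor:Moduli}
Let $\mu,\nu\in\mathcal M_+$.
\begin{enumerate}
\item[(a)] For every $p>1/2$ and all $T\sim\mu$, $S\sim\nu$,
\[
|v(\mu)-v(\nu)|\le C_pL\,\big(\E|T-S|^p\big)^{1/(2p)}.
\]
In particular, $|v(\mu)-v(\nu)|\le CL\,\Wone(\mu,\nu)^{1/2}$.
\item[(b)] If $\mu$ and $\nu$ are supported in $(0,M]$ and $\epsilon:=\sup_A|\mu(A)-\nu(A)|>0$, then
\[
|v(\mu)-v(\nu)|\le CL\sqrt M\,\epsilon\sqrt{\log(e/\epsilon)}.
\]
\item[(c)] If $\nu_n\in\mathcal M_+$ converge weakly to $\mu$ and $\int\sqrt t\,d\nu_n\to\int\sqrt t\,d\mu$, then $v(\nu_n)\to v(\mu)$.
\end{enumerate}
\end{cor}

\begin{proof}
For (a), the bound $\Phi(x)\le C_p(x+x^{2p})$ and convexity give $\|D\|_\Phi\le C_p\|D\|_{L^{2p}}$. For (b), take a coupling with $\P[T\ne S]=\epsilon$ and use \eqref{Eqn:Indicator}. In (c), the function $\sqrt t$ is uniformly integrable under the $\nu_n$. The truncation error \eqref{Eqn:Truncation} therefore tends to zero as $M\to\infty$, uniformly in $n$. For fixed $M$ we have $\Wone(\nu_n^M,\mu^M)\to0$, and (a) applies.
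\end{proof}

\begin{remark}
By Theorem~\ref{Thm:BM} and part (b), the functions in \eqref{Eqn:Recursion} satisfy
\[
|v_k(x,y)-v_k(x,y')|\le CL\sqrt{t_r}\,\epsilon\sqrt{\log(e/\epsilon)},\qquad\epsilon=\tfrac12\|y-y'\|_{\ell^1}.
\]
The corresponding estimate in the proof of \cite[Proposition 2]{BM} is of order $2^r\epsilon^{1/2}$. A constant independent of $r$ is what allows the number of atoms to grow.
\end{remark}

\subsection{Solution via iterated stochastic control}

We next choose the atoms. Fix $\gamma>0$ and $r\ge1$. With $a:=(1+1/\gamma)/2$, $n:=r+1$ and $\varphi(u):=(1-u)^{-a}-1$, define
\begin{equation}\label{Eqn:Grid}
s_j:=n^{-1/2}\varphi(j/n),\qquad t_j:=s_1^2+\dots+s_j^2,\qquad 0\le j\le r,
\end{equation}
so that $s_0=t_0=0$. For $T\sim\mu\in\mathcal M_+$, define $J\in\{1,\dots,r\}$ by $t_{J-1}<T\wedge t_r\le t_J$, and let $\mu_r$ be the law of $t_J$. This law has at most $r$ atoms and does not depend on $f$. Put
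\[
M_\gamma:=\int(1+t)^{1/2+\gamma}\,\mu(dt).
\]
On this grid a time change can replace Lemma~\ref{Lem:Advance}, and it gives a better rate for convex payoffs.

\begin{prop}\label{Prop:Grid}
If $M_\gamma<\infty$, then $|v(\mu)-v(\mu_r)|\le C_\gamma LM_\gamma\,r^{-1/2}$. If $f$ is also convex, then $|v(\mu)-v(\mu_r)|\le C_\gamma LM_\gamma\,r^{-1}$.
\end{prop}

\begin{proof}
\textit{Step 1:} Let $w_j:=(1-j/n)^{-1}$. Then $w_r=n$, and $w_j\le2w_{j-1}$ for $1\le j\le r$. Since $\varphi$ is increasing and $(x-1)^2\ge x^2/2-1$,
\[
t_j\ge\int_0^{j/n}\varphi(u)^2\,du\ge\frac\gamma2\big(w_j^{1/\gamma}-1\big)-1.
\]
Hence $w_j\le C_\gamma(1+t_{j-1})^\gamma$ for $1\le j\le r$. It follows that
\begin{equation}\label{Eqn:Grid1}
r\le C_\gamma(1+t_r)^\gamma,\qquad s_j^2\le\frac{w_j^{2a}}n\le\frac{C_\gamma}r(1+t_{j-1})^{1+\gamma}.
\end{equation}
By the Cauchy--Schwarz inequality on each interval $[(\ell-1)/n,\ell/n]$,
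\begin{equation}\label{Eqn:Grid2}
\sum_{\ell=1}^j(s_\ell-s_{\ell-1})^2\le\frac1{n^2}\int_0^{j/n}\varphi'(u)^2\,du\le\frac{C_\gamma w_j^{2a+1}}{n^2}\le\frac{C_\gamma}{r^2}(1+t_{j-1})^{1+2\gamma}.
\end{equation}

\step{2} Let $\mu_r^-$ be the law of $t_{J-1}$. Take any randomized stopping time $(W,\tau)$ with $\tau\sim\mu_r$, and write $\tau=t_{J'}$, so that $J'\sim J$. Let $\theta:[0,\infty)\to[t_1,\infty)$ be the piecewise affine map with $\theta(t_{j-1})=t_j$ for $1\le j\le r$ and with slope one after $t_{r-1}$. The process
\[
B_t:=\int_{\theta(0)}^{\theta(t)}\theta'\big(\theta^{-1}(u)\big)^{-1/2}\,dW_u
\]
is a Brownian motion for $(\mathcal G_{\theta(t)})$. The time $\sigma:=\theta^{-1}(\tau)=t_{J'-1}$ is a stopping time of that filtration, with law $\mu_r^-$. We have
\[
W_\tau-B_\sigma=\sum_{j\le J'}\Big(1-\frac{s_{j-1}}{s_j}\Big)(W_{t_j}-W_{t_{j-1}}).
\]
Each coordinate is a stochastic integral with quadratic variation $\sum_{j\le J'}(s_j-s_{j-1})^2$. By the BDG inequality, \eqref{Eqn:Grid2} and $t_{J-1}<T$, we get $\E|W_\tau-B_\sigma|\le C_\gamma M_\gamma/r$. Therefore
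\begin{equation}\label{Eqn:Shift}
V(\mu_r)\le V(\mu_r^-)+C_\gamma LM_\gamma/r.
\end{equation}

\step{3} Since $t_{J-1}\le T\wedge t_r\le t_J$, Lemma~\ref{Lem:Delay} gives
\[
V(\mu_r^-)-\delta\le V(\mu^{t_r})\le V(\mu_r)+\delta.
\]
In general we can take $\delta=L\sqrt d\,\E[s_J]$, which is at most $C_\gamma LM_\gamma r^{-1/2}$ by \eqref{Eqn:Grid1}. For convex $f$ we can take $\delta=0$. With \eqref{Eqn:Shift}, this yields $|V(\mu^{t_r})-V(\mu_r)|\le\delta+C_\gamma LM_\gamma/r$. Finally, \eqref{Eqn:Truncation} and \eqref{Eqn:Grid1} give
\[
|V(\mu)-V(\mu^{t_r})|\le CLM_\gamma(1+t_r)^{-\gamma}\le C_\gamma LM_\gamma/r.
\]
Lemma~\ref{Lem:Pure} completes the proof.
\end{proof}

We can now extend Theorem~\ref{Thm:BM} to general laws.

\begin{thm}\label{Thm:Main}
Let $d=1$, let $f$ be $L$-Lipschitz, and let $\mu$ be any law on $(0,\infty)$ with $\int\sqrt t\,d\mu<\infty$.
\begin{enumerate}
\item[(i)] For every finitely atomic law $\nu$ on $(0,\infty)$, the output of the recursion \eqref{Eqn:Recursion} satisfies
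\[
|v(\mu)-\mathcal I(\nu)|\le CL\,\dP(\mu,\nu)\le C'L\,\Wone(\mu,\nu)^{1/2},
\]
where $C$ and $C'$ are universal constants.
\item[(ii)] We have $v(\mu)=\lim_n\mathcal I(\nu_n)$ for every sequence of finitely atomic laws on $(0,\infty)$ such that $\nu_n\to\mu$ weakly and $\int\sqrt t\,d\nu_n\to\int\sqrt t\,d\mu$. Such sequences exist.
\item[(iii)] If $M_\gamma<\infty$ for some $\gamma>0$, then the recursion on the dates \eqref{Eqn:Grid} satisfies
\[
|v(\mu)-\mathcal I(\mu_r)|\le C_\gamma LM_\gamma\,r^{-1/2}.
\]
If $f$ is also convex, then $r^{-1/2}$ can be replaced by $r^{-1}$.
\end{enumerate}
In every dimension, the same statements hold with $v(\nu)$ in place of $\mathcal I(\nu)$ and with constants depending on $d$.
\end{thm}

\begin{proof}
Combine Theorem~\ref{Thm:BM} with Theorem~\ref{Thm:Stability}, Corollary~\ref{Cor:Moduli} and Proposition~\ref{Prop:Grid}. For the existence claim in (ii), take $T\sim\mu$ and let $\nu_n$ be the law of $(\lceil nT\rceil/n)\wedge n$.
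\end{proof}

\subsection{Optimality of the bounds}

To display the payoff we write $v_f$. Let $\mu^*$ be the law of the exit time of a one-dimensional Brownian motion from $(-1,1)$. It has moments of all orders. Consider the Lipschitz payoffs
\[
f_0(x):=-\big||x|-1\big|,\qquad f_1(x):=\begin{cases}x^2,&|x|\le2,\\4|x|-4,&|x|>2,\end{cases}\qquad f_2(x):=2|x|-1.
\]
The last two are convex.

\begin{thm}\label{Thm:Sharp}
Let $d=1$ and $x_0=0$. There is a universal constant $c>0$ with the following properties.
\begin{enumerate}
\item[(i)] Let $D>0$ be a random variable with finitely many values. There are a $1$-Lipschitz payoff $f$, finitely atomic laws $\mu,\nu\in\mathcal M_+$, and $T\sim\mu$, $S\sim\nu$ with $|T-S|^{1/2}\sim D$, such that
\[
v_f(\mu)-v_f(\nu)\ge c\,\|D\|_\Phi.
\]
\item[(ii)] For every $r\geq 1$ and every $\nu\in\mathcal M_+$ with at most $r$ points in its support,
\[
v_{f_0}(\mu^*)-v_{f_0}(\nu)\ge c\,r^{-1/2},\qquad\max_{i=1,2}\big|v_{f_i}(\mu^*)-v_{f_i}(\nu)\big|\ge c\,r^{-1}.
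\]
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{App:Sharp}.
\end{proof}

Part (i) shows that no smaller function of the law of $|T-S|$ can replace the norm in \eqref{Eqn:Intro}, up to constants and on this class of displacements. Part (ii) shows that both rates in Theorem~\ref{Thm:Main}(iii) are optimal in the worst case, whatever atoms and weights are used. The convex lower bound concerns one law $\nu$ that has to serve for both payoffs.

\begin{remark}
Corollary~\ref{Cor:Moduli}(a) fails for $p=1/2$. Let $D$ equal $1$ with probability $\epsilon$, and $\epsilon$ otherwise. Then $\E[D]\le2\epsilon$, while $\|D\|_\Phi/\epsilon\ge1/(\epsilon\,\Phi^{-1}(1/\epsilon))\to\infty$ as $\epsilon\to0$.

The exponent $1/2$ of $\Wone$ cannot be raised even for the fixed payoff $f_0$ at the fixed law $\mu^*$. Indeed, \eqref{Eqn:Grid1} with $\gamma=1$ gives $\Wone(\mu^*,\mu^*_r)\le\E[s_J^2]+\E[(T-t_r)^+]\le C/r$, while the two values differ by at least $cr^{-1/2}$.
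\end{remark}

\section{Application to Superhedging under a General Volatility Outlook}\label{Section:Application}

Let $d=1$. Following \cite[Section 3]{BM}, consider the model-free upper price
\[
\overline U(\mu):=\sup\big\{\E[f(X_1)]: X\text{ a continuous martingale on }[0,1],\ X_0=x_0,\ \langle X\rangle_1\sim\mu\big\}.
\]
The time-change argument given there shows that $\overline U(\mu)=v(\mu)$ for all $\mu\in\mathcal M_+$. Indeed, by the Dambis--Dubins--Schwarz theorem, $X_1=x_0+W_\tau$ for a randomized stopping time with $\tau=\langle X\rangle_1$. Conversely, if $\tau\sim\mu$, then $X_t=x_0+W_{\tau\wedge(t/(1-t))}$ is an admissible martingale by the BDG inequality. Thus $\overline U=V$, and Lemma~\ref{Lem:Pure} applies.

Theorem~\ref{Thm:Main} therefore measures the cost of describing a volatility outlook by finitely many scenarios. If the outlook has a moment of order greater than $1/2$, then $r$ scenarios price all calls and puts with error $O(1/r)$, uniformly in the strike. The theorem also applies when the scenarios are data rather than grid points.

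\begin{cor}
Let $\mu\in\mathcal M_+$ have distribution function $F$, and let $\hat\mu_n$ be the empirical law of $n$ independent samples from $\mu$. Then
\[
\E\Big[\sup_f\big|\overline U(\mu)-\mathcal I(\hat\mu_n)\big|\Big]\le Cn^{-1/4}\Big(\int_0^\infty\sqrt{F(1-F)}\,dt\Big)^{1/2},
\]
where the supremum is over $1$-Lipschitz payoffs.
\end{cor}

\begin{proof}
With $F_n$ the empirical distribution function,
\[
\E[\Wone(\mu,\hat\mu_n)]=\int_0^\infty\E|F_n-F|\,dt\le n^{-1/2}\int_0^\infty\sqrt{F(1-F)}\,dt.
\]
Apply Theorem~\ref{Thm:Main}(i) and Jensen's inequality.
\end{proof}

We do not claim that this sampling rate is optimal.

\appendix

\section{Proof of Lemma~\ref{Lem:Pure}}\label{App:Pure}

We restart the stopping rule at a sequence of dates accumulating at zero. At each date, an earlier position of the path serves as the randomizing device. By the law of a variable \emph{on} an event, we mean the unnormalized restriction of its law to that event.

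\begin{proof}
\textit{Step 1:} Choose positive dates $\dots<u_{-1}<u_0$, with $u_n\to0$ as $n\to-\infty$, such that the numbers $\epsilon_n:=\P[\tau\le u_n]$ are less than one and summable. Put $u_1:=\infty$. For $n\le0$, let $\omega^n:=W_{u_n+\cdot}-W_{u_n}$, and let $\lambda_n$ be the law of $W_{u_n}$ on $\{\tau>u_n\}$.

Given $\{\tau>u_n\}$, the pair $(W_{u_n},W_{u_{n-1}})$ has a density. Hence the conditional distribution function $\Psi_n(x,\cdot)$ of the first coordinate $W^1_{u_{n-1}}$, given $\tau>u_n$ and $W_{u_n}=x$, can be taken continuous and jointly Borel. Therefore
\[
\xi_n:=\big(W_{u_n},\Psi_n(W_{u_n},W^1_{u_{n-1}})\big)
\]
has law $\lambda_n\otimes\Leb$ on $\{\tau>u_n\}$, where $\Leb$ is Lebesgue measure on $[0,1]$.

\step{2} For rational $t>u_n$, choose a Borel version $A^n_t(x,\omega)$ of
\[
\P[\tau\le t\mid\tau>u_n,\ W_{u_n}=x,\ \omega^n=\omega]
\]
that depends on $\omega$ only through its restriction to $[0,t-u_n]$. This is possible because the increments of $W$ after $t$ are independent of $\mathcal G_t$. Set
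\[
\theta_n(x,z,\omega):=\inf\{t\in\mathbb Q:\ t>u_n,\ A^n_t(x,\omega)>z\},\qquad\Lambda_n:=\lambda_n\otimes\Leb\otimes\mathbb W,
\]
where $\mathbb W$ is Wiener measure. Since $\theta_n$ is a conditional quantile,
\begin{equation}\label{Eqn:Restart}
(x,\omega,\theta_n)\text{ under }\Lambda_n\text{ has the law of }(W_{u_n},\omega^n,\tau)\text{ on }\{\tau>u_n\}.
\end{equation}
The time $\sigma_n:=\theta_n(\xi_n,\omega^n)\ge u_n$ is a stopping time of the augmented natural filtration $\mathbb F$ of $W$. Let $E_n:=\{\sigma_n\le u_{n+1}\}$, so that $E_0$ is the whole space. For $m\le n\le0$, let $B_{m,n}:=\bigcap_{m\le\ell<n}E_\ell^c\in\mathcal F_{u_n}$.

\step{3} We claim that the law of $(\xi_n,\omega^n)$ on $B_{m,n}$ dominates $\Lambda_n$. As $\omega^n$ is independent of $\mathcal F_{u_n}$, it suffices to show that the law of $\xi_n$ on $B_{m,n}$ dominates $\lambda_n\otimes\Leb$. For $n=m$ this follows from Step 1. Suppose the claim holds for some $n<0$. The variable $\xi_{n+1}$ is a function of $(W_{u_n},\omega^n)$. By \eqref{Eqn:Restart}, its law on $B_{m,n}\cap E_n^c$ dominates its law on $\{\tau>u_{n+1}\}$, which is $\lambda_{n+1}\otimes\Leb$. This proves the claim.

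\step{4} The claim for $B_{n,n+1}$ gives $\P[E_n]\le\epsilon_{n+1}$ for $n<0$. By the Borel--Cantelli lemma, there is almost surely a first $n$ for which $E_n$ occurs. Let $\sigma$ equal $\sigma_n$ for this $n$. It is an $\mathbb F$-stopping time, being the infimum of the stopping times that equal $\sigma_n$ on $E_n$ and $\infty$ elsewhere.

Define $\sigma^m$ in the same way using only the indices $n\ge m$. Then $\P[\sigma^m\ne\sigma]\to0$ as $m\to-\infty$. Apply Step 3 and \eqref{Eqn:Restart} on each of the disjoint events $B_{m,n}\cap E_n$. This shows that the law of $(\sigma^m,W_{\sigma^m})$ on $\{\sigma^m<\infty\}$ dominates the law of $(\tau,W_\tau)$ on $\{\tau>u_m\}$. In the limit, the law of $(\sigma,W_\sigma)$ on $\{\sigma<\infty\}$ dominates the probability measure $\Law(\tau,W_\tau)$, so the two coincide.

Since $\sigma$ is a functional of $W$, it can be realized on any Brownian probability space. Hence $v=V$ on $\mathcal M_+$.
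\end{proof}

\section{Proof of Lemma~\ref{Lem:Advance}}\label{App:Advance}

We first smooth the stopping rule and make it memoryless. For the resulting rule $T$, the event $\{T=j\}$ carries only about $\log h$ units of information on the path during $[j-h,j]$. Thus the process moves little between an earlier time $S$ and $T$. The same estimate bounds the drift that appears when the filtration is enlarged to make $S$ a stopping time.

\begin{proof}
We may assume that $\E[\Phi(|T_0-S_0|^{1/2})]<\infty$.

\step{1} \textit{Smoothing.} Put $N:=d+2$. Adjoin to $\mathcal G_0$ two further independent variables: $Z$, with density $\psi(x)$ proportional to $(1+|x|)^{-N}$, and $\eta\in\{0,1,2,\dots\}$, with
\[
\P[\eta\ge n]=\frac1{1+n^+},\qquad n\in\mathbb Z.
\]
Both $\E|Z|$ and $\E[\Phi(\sqrt{2+\eta})]$ are finite. The integer-valued stopping time $\tau':=\lceil\tau\rceil+\eta$ is $\mathcal G_\tau$-measurable, so
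\begin{equation}\label{Eqn:SmoothCost}
\E|Z+W_{\tau'}-W_\tau|\le\E|Z|+\sqrt d\ \E\sqrt{1+\eta}\le C.
\end{equation}
For integers $j\ge0$, define
\[
p_j:=\P[\tau'=j],\qquad m_j(x):=\E\big[\psi(x-W_j)1_{\{\tau'=j\}}\big],\qquad\rho_j(x):=\E\big[\psi(x-W_j)1_{\{\tau'\ge j\}}\big].
\]
The functions $m_j$ and $\rho_j$ are the densities of $Z+W_j$ on $\{\tau'=j\}$ and on $\{\tau'\ge j\}$. With $g$ the standard Gaussian density,
\begin{equation}\label{Eqn:Forward}
\rho_0=\psi,\qquad\rho_{j+1}=(\rho_j-m_j)*g.
\end{equation}
As $\tau'$ is unbounded, $\rho_j>m_j$ everywhere. If $p_j>0$, then $m_j>0$ everywhere.

We need two pointwise estimates. The inequality $\psi(y)\le(1+|y-x|)^N\psi(x)$ gives
\begin{equation}\label{Eqn:Harnack1}
m_j(y)\le(1+|y-x|)^N\,m_j(x).
\end{equation}
Next let $i<j$ and $h:=j-i$. For every $n\in\mathbb Z$ we have $\P[\eta\ge n+h]\ge\P[\eta\ge n]/(1+h)$. Conditioning on $(W,\tau)$ therefore gives
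\begin{align*}
(1+h)\rho_j(y)&\ge\E\big[\psi(y-W_j)1_{\{\tau'\ge i\}}\big]\\
&\ge\E\big[\psi(x-W_i)1_{\{\tau'\ge i\}}\,(1+|y-x|+|W_j-W_i|)^{-N}\big].
\end{align*}
The increment $W_j-W_i$ is independent of $\mathcal G_i$. By Jensen's inequality,
\begin{equation}\label{Eqn:Harnack2}
\rho_i(x)\le(1+h)\big(1+|y-x|+\sqrt{dh}\big)^N\rho_j(y).
\end{equation}

\step{2} \textit{A memoryless rule.} From now on we work on a new space. It carries independent copies of $Z$ and $W$, denoted by the same letters, and independent uniform variables $U_0,U_1,\dots$. Let $X:=Z+W$, and let $\mathbb H=(\mathcal H_t)$ be the augmented filtration of $X$. Put
\[
\kappa_j:=m_j/\rho_j\in[0,1),\qquad T:=\min\{j\ge0:U_j<\kappa_j(X_j)\}.
\]
By \eqref{Eqn:Forward} and induction, $X_j$ has density $\rho_j$ on $\{T\ge j\}$ and density $m_j$ on $\{T=j\}$. Thus $T$ is finite, and $(T,X_T)$ has the law of the pair $(\tau',Z+W_{\tau'})$ from Step 1.

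Extend the space by a variable $S$, conditionally independent of $X$ given $T$, such that
\[
(T,S)\sim\big(\lceil T_0\rceil+\eta,\ \lfloor T_0\wedge S_0\rfloor\big),
\]
where $\eta$ is independent of $(T_0,S_0)$. Then $S\le T$. The difference of the two entries on the right is at most $|T_0-S_0|+2+\eta$, so
\begin{equation}\label{Eqn:Gap}
\E\big[\Phi(\sqrt{T-S})\big]\le C\Big(1+\E\big[\Phi(|T_0-S_0|^{1/2})\big]\Big).
\end{equation}

Below we consider only indices $j$ with $p_j>0$. Define
\[
\Pi_i:=\prod_{\ell<i}\big(1-\kappa_\ell(X_\ell)\big)=\P[T\ge i\mid\mathcal H_\infty],\qquad Y^{(j)}_t:=\P[T=j\mid\mathcal H_t].
\]
The martingale $Y^{(j)}$ is bounded and strictly positive, and it equals $\Pi_j\kappa_j(X_j)$ from time $j$ on. By martingale representation, $dY^{(j)}_t=\alpha^{(j)}_t\cdot dW_t$ with $\alpha^{(j)}_t=0$ for $t>j$. These are the conditional probabilities and controls used in \cite{BM}. For $0\le i<j$, set
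\[
A_{ij}:=\frac1{p_j}\,\E\int_i^j|\alpha^{(j)}_t|\,dt.
\]

\step{3} \textit{The entropy estimate.} Fix $i<j$ and let $h:=j-i$. Let $\E^j$ be expectation under $\P^j:=\P[\,\cdot\mid T=j]$. We claim that
\begin{equation}\label{Eqn:Key}
A_{ij}\le C\,\Phi(\sqrt h),\qquad\E^j|X_j-X_i|\le C\,\Phi(\sqrt h).
\end{equation}
Write $Y$, $\alpha$, $A$ for $Y^{(j)}$, $\alpha^{(j)}$, $A_{ij}$. The density of $\P^j$ on $\mathcal H_t$ is $Y_t/p_j$. By Girsanov's theorem, $W-\int_0^\cdot(\alpha_t/Y_t)\,dt$ is an $\mathbb H$-Brownian motion under $\P^j$. Hence
\begin{equation}\label{Eqn:Displacement}
\E^j|X_j-X_i|\le\sqrt{dh}+A.
\end{equation}
The function $y\log y$ is bounded on $(0,1]$. It\^o's formula and localization give
\[
H:=\E^j\Big[\log\frac{Y_j}{Y_i}\Big]=\frac{\E[Y_j\log Y_j]-\E[Y_i\log Y_i]}{p_j}=\frac1{2p_j}\,\E\int_i^j\frac{|\alpha_t|^2}{Y_t}\,dt<\infty.
\]
Since $\E\int_i^jY_t\,dt=hp_j$, the Cauchy--Schwarz inequality yields
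\begin{equation}\label{Eqn:CS}
A^2\le2hH.
\end{equation}

To bound $H$, compare $Y_i$ with the positive $\mathcal H_i$-measurable variable
\[
\Gamma:=\Pi_i\,\frac{m_j(X_i)}{\rho_i(X_i)}.
\]
Because $X_i$ has density $\rho_i$ on $\{T\ge i\}$, we have $\E[\Gamma]=\int m_j=p_j$. Hence $\E^j[\Gamma/Y_i]=1$. Moreover, $\Pi_j\le\Pi_i$, so \eqref{Eqn:Harnack1} and \eqref{Eqn:Harnack2} give
\[
\frac{Y_j}\Gamma=\frac{\Pi_j}{\Pi_i}\cdot\frac{m_j(X_j)}{m_j(X_i)}\cdot\frac{\rho_i(X_i)}{\rho_j(X_j)}\le(1+h)\big(1+|X_j-X_i|+\sqrt{dh}\big)^{2N}.
\]
Now use $\log(Y_j/Y_i)\le\log(Y_j/\Gamma)+\Gamma/Y_i-1$ and take $\E^j$. By Jensen's inequality and \eqref{Eqn:Displacement},
\[
H\le\log(1+h)+2N\log\big(1+2\sqrt{dh}+A\big).
\]
Put $b:=A/\sqrt h<\infty$. As $h\ge1$, the last logarithm is at most $\log\sqrt h+2\sqrt d+b$. Combining with \eqref{Eqn:CS},
\[
\tfrac12b^2\le(N+1)\log(1+h)+2N\big(2\sqrt d+b\big).
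\]
Therefore $b\le C\sqrt{\log(e+\sqrt h)}$. Together with \eqref{Eqn:Displacement}, this proves \eqref{Eqn:Key}.

Given $(S,T)=(i,j)$, the process $X$ has its law under $\P^j$. Summing over $i$ and $j$ gives
\begin{equation}\label{Eqn:TS}
\E|X_T-X_S|\le C\,\E\big[\Phi(\sqrt{T-S})\big].
\end{equation}

\step{4} \textit{Making $S$ a stopping time.} Let $c_j(t):=\P[S\le t\mid T=j]$. By conditional independence,
\[
q_t:=\P[S>t\mid\mathcal H_t]=1-\sum_jc_j(t)\,Y^{(j)}_t.
\]
The $c_j$ are constant on each interval $[n,n+1)$. On such an interval,
\[
dq_t=-\zeta_t\cdot dW_t,\qquad\zeta_t:=\sum_jc_j(t)\,\alpha^{(j)}_t.
\]
The last series converges in $L^2([n,n+1)\times\Omega)$ by the It\^o isometry, since $\sum_jc_j(n)Y^{(j)}_{n+1}$ converges boundedly. By \eqref{Eqn:Key},
\begin{equation}\label{Eqn:Drift}
\E\int_0^\infty|\zeta_t|\,dt\le\sum_j\int_0^jc_j(t)\,\E|\alpha^{(j)}_t|\,dt=\sum_{i<j}\P[S=i,T=j]\,A_{ij}\le C\,\E\big[\Phi(\sqrt{T-S})\big].
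\end{equation}

Let $\widehat{\mathbb H}$ be the smallest filtration satisfying the usual conditions that contains $\mathbb H$ and makes $S$ a stopping time. The formula of Jeulin and Yor \cite{JY} states that, for every continuous $\mathbb H$-local martingale $M$, the process
\[
M_{t\wedge S}-\int_0^{t\wedge S}\frac{d[M,q]_u}{q_{u-}}
\]
is an $\widehat{\mathbb H}$-local martingale. (Here this amounts to Girsanov's theorem under $\P[\,\cdot\mid S>n]$ on each interval $[n,n+1]$.) The process $q$ jumps only at integers. Let $W'$ be a further independent Brownian motion. By L\'evy's theorem,
\[
B_t:=W_{t\wedge S}+\int_0^{t\wedge S}\frac{\zeta_u}{q_u}\,du+W'_t-W'_{t\wedge S}
\]
is a Brownian motion for the filtration generated by $\widehat{\mathbb H}$ and $W'$. Thus $(B,S)$ is a randomized stopping time. Conditioning on $\mathcal H_u$ gives
\[
\E\int_0^S\frac{|\zeta_u|}{q_u}\,du\le\E\int_0^\infty|\zeta_u|\,du.
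\]
Since $B_S=X_S-Z+\int_0^S(\zeta_u/q_u)\,du$, estimates \eqref{Eqn:TS} and \eqref{Eqn:Drift} imply
\begin{equation}\label{Eqn:Close}
\E|X_T-B_S|\le\E|Z|+C\,\E\big[\Phi(\sqrt{T-S})\big].
\end{equation}

\step{5} \textit{Conclusion.} The law of $S$ is that of $\lfloor T_0\wedge S_0\rfloor\le S_0$. Lemma~\ref{Lem:Delay} provides $\lambda\in\mathcal K(\nu)$ with
\[
\Wone\big(\Law(B_S),\lambda\big)\le\sqrt d\ \E\sqrt{1+|T_0-S_0|}.
\]
By \eqref{Eqn:SmoothCost}, the law of $X_T$ is within distance $C$ of the law of the original $W_\tau$. The lemma follows from the triangle inequality, \eqref{Eqn:Close} and \eqref{Eqn:Gap}.
\end{proof}

\section{Proof of Theorem~\ref{Thm:Sharp}}\label{App:Sharp}

For (i), we move part of an early atom forward and use the extra time to stop on unusually large increments. For (ii), a rule with few dates must either stop short of $\pm1$ or overshoot. Below, $G$ denotes a standard normal variable.

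\begin{proof}
\textit{Step 1:} For $n\in\mathbb Z$, let $a_n:=\P[2^n\le D<2^{n+1}]$. Only finitely many of these are nonzero. By \eqref{Eqn:Indicator} and the triangle inequality,
\begin{equation}\label{Eqn:Sigma}
\Sigma:=\sum_{n:\,a_n>0}2^na_n\sqrt{\log(e/a_n)}\ge\frac{\|D\|_\Phi}{2\sqrt2}.
\end{equation}
Fix $\epsilon>0$ and $t^*>\epsilon+\max D^2$, to be chosen later. Let $S$ be uniform on $\{\epsilon,t^*\}$ and independent of $D$, and put $T:=S+D^2$. Let $\nu$ and $\mu$ be the laws of $S$ and $T$.

Put $u_n:=\epsilon+4^n$ and
\[
G_n:=\operatorname{sgn}(W_{u_{n-1}})\,\frac{W_{u_n}-W_{u_{n-1}}}{\sqrt3\,2^{n-1}}.
\]
The $G_n$ are independent standard normal variables, and $|W_{u_n}|\ge\sqrt3\,2^{n-1}G_n$. Define $z_n\in[0,\infty]$ by
\[
\P[G>z_n]=\frac{a_n}{2-\sum_{\ell<n}a_\ell}\le\min\{a_n,1/2\}.
\]
Let $J$ be the first $n$ with $G_n>z_n$, and $J=\infty$ if there is none. A telescoping product gives $\P[J=n]=a_n/2$.

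For $z\ge0$ we have $\E[G\mid G>z]\ge\max\{z,\sqrt{2/\pi}\}$ and $\P[G>z]\ge(2\pi)^{-1/2}e^{-(z+1)^2/2}$. Hence $\E[G\mid G>z_n]$ is at least a universal multiple of $\sqrt{\log(e/a_n)}$ whenever $a_n>0$. For a universal $c_0>0$, it follows that
\[
\E\big[|W_{u_J}|1_{\{J<\infty\}}\big]\ge c_0\Sigma.
\]

\step{2} Define $\tau$ using independent randomization. On $\{J=n\}$, let $\tau=\epsilon+D_n^2\geq u_n$, where $D_n$ has the law of $D$ given $2^n\le D<2^{n+1}$. On $\{J=\infty\}$, let $\tau=t^*+D_\infty^2$, where $D_\infty\sim D$. Then $\tau$ is a randomized stopping time with law $\mu$. By Jensen's inequality, $\E[|W_\tau|1_{\{J<\infty\}}]\ge c_0\Sigma$. The variable inside this expectation does not depend on $t^*$.

Let $f(x):=\min\{|x|,(2R-|x|)^+\}$. This function is nonnegative, $1$-Lipschitz and compactly supported, and it increases to $|x|$ as $R\to\infty$. First choose $\epsilon$ with $\sqrt\epsilon\le c_0\Sigma/8$. Then choose $R$ with $\E[f(W_\tau)1_{\{J<\infty\}}]\ge c_0\Sigma/2$. Finally choose $t^*$ with $\E[f(W_{t^*})]\le c_0\Sigma/8$. By Lemma~\ref{Lem:Pure}, $v_f(\mu)\ge c_0\Sigma/2$, whereas
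\[
v_f(\nu)\le\E[f(W_\epsilon)]+\E[f(W_{t^*})]\le c_0\Sigma/4.
\]
In view of \eqref{Eqn:Sigma}, this proves (i).

\step{3} We show that every finite stopping time $\sigma$ with at most $r$ values satisfies
\begin{equation}\label{Eqn:Overshoot}
\E\big||W_\sigma|-1\big|\ge\frac1{100\sqrt r}.
\end{equation}
Let $h:=1/(16r)$ and $b:=1-\sqrt h\ge3/4$, and let $\theta$ be the exit time from $(-b,b)$. Its density is at most the sum of the first-passage densities of $b$ and $-b$, that is,
\[
2b(2\pi t^3)^{-1/2}e^{-b^2/(2t)}\le b^{-2}\le2.
\]
Hence the probability that $[\theta,\theta+h]$ contains one of the $r$ possible values of $\sigma$ is at most $2rh\le1/4$.

If $\P[\sigma<\theta]\ge1/4$, then the left side of \eqref{Eqn:Overshoot} is at least $\sqrt h/4$, which suffices. Otherwise, let $A\in\mathcal F_\theta$ be the event that $\sigma\ge\theta$ and that $[\theta,\theta+h]$ contains no possible value of $\sigma$. Then $\P[A]\ge1/2$, and $\sigma>\theta+h$ on $A$. Apply optional sampling to the submartingale $(|W|-1)^+$ at the bounded times $(\theta+h)\wedge\sigma$ and $\sigma$. With the strong Markov property at $\theta$, this gives
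\[
\E\big[(|W_\sigma|-1)^+1_A\big]\ge\E\big[(|W_{\theta+h}|-1)^+1_A\big]\ge\tfrac12\sqrt h\ \E[(G-1)^+].
\]
Since $\E[(G-1)^+]>0.08$, we obtain \eqref{Eqn:Overshoot}.

\step{4} The exit time from $(-1,1)$ shows that $v_{f_0}(\mu^*)=0$. The first inequality in (ii) is then immediate from \eqref{Eqn:Overshoot}.

For the second, note that $f_2(x)\le f_1(x)\le x^2$, with equality at $x=\pm1$. Every $\tau\sim\mu^*$ satisfies $\E[W_\tau^2]=\E[\tau]=1$, so $v_{f_1}(\mu^*)=v_{f_2}(\mu^*)=1$. Furthermore,
\[
f_1(x)-f_2(x)=\chi\big(\big||x|-1\big|\big),\qquad\chi(s):=\begin{cases}s^2,&0\le s\le1,\\2s-1,&s>1.\end{cases}
\]
The function $\chi$ is convex and increasing. By Jensen's inequality and \eqref{Eqn:Overshoot}, every $\sigma\sim\nu$ satisfies
\[
\E[f_1(W_\sigma)]\ge\E[f_2(W_\sigma)]+10^{-4}/r.
\]
Thus $v_{f_1}(\nu)-v_{f_2}(\nu)\ge10^{-4}/r$, and one of these two values differs from $1$ by at least $10^{-4}/(2r)$.
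\end{proof}

\end{document}
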